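# Kernel Alignment Suffices for Unpaired Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two embeddings of the same items without any paired examples is a recurring task in representation learning. Heuristics for it rely on the similarity of the two Gram matrices, usually measured by centered kernel alignment (CKA). Known polynomial-time guarantees at constant noise, however, assume a specific generative model, such as Gaussian points that are rotated and perturbed. We prove that no such model is needed. Suppose that $n$ items are sampled independently, and that each embedding has light tails and effective dimension $n^{\Omega(1)}$. The dependence between the embeddings may be arbitrary, provided that their CKA is at least a positive constant. We give a polynomial-time algorithm that reads only the two shuffled Gram matrices and finds a constant fraction of the true pairs, with a vanishing fraction of errors. If the alignment is bounded below at individual points, it finds all the pairs. The algorithm amplifies the sampling noise that the two data sets share, and cancels the unknown population moments by multiplying independent replicas of each feature.

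## 1 Introduction

Models trained on different languages or modalities often arrange their data in similar ways [14]. Practitioners use this similarity to match words, sentences and images across models without a dictionary [2, 11, 16, 21]. Theory accounts for little of this success.

If the joint law of the two embeddings is known, matching is a linear assignment problem [6]. If it is unknown, the natural approach is to permute one Gram matrix until it resembles the other. This is a quadratic assignment problem, which is NP-hard in the worst case. Recent work avoids the worst case by studying planted models, which fix both the distribution of the points and the mechanism relating the two views.

Learned embeddings come with no such description. What is usually reported about them is one number, the similarity of their Gram matrices. It is natural to ask whether this number is enough to make matching tractable. We show that it is, under conditions on each embedding separately.

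### 1.1 Centered Kernel Alignment

Let $(x,y)$ be the two centered embeddings of a random item. Write $\Sigma_x=\mathbb E xx^\top$, $\Sigma_y=\mathbb E yy^\top$ and $\Sigma_{xy}=\mathbb E xy^\top$. The *centered kernel alignment* [5, 17] and its pointwise version, the *local alignment*, are

$$
\mathrm{CKA}=\frac{\|\Sigma_{xy}\|_F^2}{\|\Sigma_x\|_F\|\Sigma_y\|_F},\qquad \lambda(x,y)=\frac{x^\top\Sigma_{xy}\,y}{\|\Sigma_x\|_F\|\Sigma_y\|_F}.
$$

Thus $\mathbb E\lambda=\mathrm{CKA}$. Equivalently, CKA is the correlation between $\langle x,x'\rangle$ and $\langle y,y'\rangle$ for two independent items.

CKA places no constraint on higher moments, and this is the main difficulty. The two marginal laws may say nothing about the correspondence, as when both are standard Gaussian. They may also have higher moments that suggest a wrong correspondence. In a large sample such moments can overwhelm the small empirical fluctuations that the two data sets have in common.

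### 1.2 Unpaired Matching

We observe $x_1,\dots,x_n$ and a shuffled copy of $y_1,\dots,y_n$, where the pairs $(x_i,y_i)$ are i.i.d. The goal is to undo the shuffle.

The best studied case is Gaussian Procrustes matching. Here $x$ is standard Gaussian and $y=\rho Ox+\sqrt{1-\rho^2}\,z$, for an unknown rotation $O$ and Gaussian noise $z$, so that $\mathrm{CKA}=\rho^2$. Early guarantees required $\rho\to1$ [8, 10, 23]. Niu, Schramm and Xu [20] reached $\rho^2>\sqrt\alpha$ in polylogarithmic dimension, where $\alpha\approx0.338$ is Otter's constant. Huang, Jiao, Li and Li [13] go below this constant for correlated random geometric graphs. Ding and Li [7] handle every constant correlation for Wigner matrices, whose entries are independent. Statistical limits for Gaussian data with unknown geometry are studied in [24]. Syrota et al. [22] allow non-Gaussian laws when the views are related by an exact isometry. Low-degree lower bounds [13, 18] indicate that the alignment cannot be allowed to decay quickly, even in planted models.

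| Method | Data | Relation between the views | Signal |
|---|---|---|---|
| **Replicated power iteration (ours)** | any regular marginals | arbitrary | any constant CKA |
| Relaxation and alternation [8] | isotropic Gaussian | rotation plus Gaussian noise | $\rho^2\ge1-n^{-C}$ |
| Tree counts [20] | isotropic Gaussian | rotation plus Gaussian noise | $\rho^2>\sqrt\alpha$ |
| Huang et al. [13] | random geometric graphs | $\rho$-correlated positions | includes $\rho^2\le\sqrt\alpha$ |
| Seeded iteration [7] | Wigner matrices | entrywise Gaussian noise | any constant |

*Table 1: Polynomial-time matching guarantees. Regularity (Definition 1) includes effective dimension $n^{\Omega(1)}$, whereas [20] needs only polylogarithmic dimension.*

### 1.3 Contributions

To our knowledge, the following is the first polynomial-time guarantee at constant noise that assumes no model for the dependence between the views.

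**Theorem 1.1 (informal).** *Suppose that each embedding is sub-Gaussian or log-concave and has effective dimension $n^{\Omega(1)}$. If the CKA is at least a positive constant, then $\Omega(n)$ true pairs can be found in polynomial time, with $o(n)$ false pairs.*

**Theorem 1.2 (informal).** *If the local alignment is also at least a positive constant outside an event of probability $n^{-2}$, then the whole matching can be found in polynomial time.*

Hypotheses of each of these kinds are needed.

- **Dimension.** Gaussian points in fixed dimension cannot be matched at constant noise [23].
- **Tails.** If $x=y$ is a random signed basis vector in dimension $\sqrt n$, then the CKA is $1$, but every value is shared by about $\sqrt n/2$ indistinguishable items.
- **Local alignment.** Replacing $y$ by an independent copy with probability $1/2$ divides the CKA by four and makes half of the items unmatchable.

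As in Ding and Li [7], we guess a constant number of true pairs and grow a large family of weakly correlated features from them. Two new issues arise without a generative model.

First, the features have unknown means, which summation over the sample magnifies by $\sqrt n$. We compute several replicas of each feature on disjoint blocks and multiply them, and we show that the mean of the product is negligible. Giving each step fresh randomness is a standard device [3, 15]. It does not give independence here, because two shuffled data sets cannot be split consistently. We control the remaining dependence by a tree expansion, in the style of Bayati, Lelarge and Montanari [4].

Second, the local alignment may vanish or change sign, so the signal could die out over the rounds. We rule this out with a Lyapunov function from the theory of symmetric neural networks [9, 19].

The exponent of the running time is a large constant, so the result concerns tractability and is not a practical proposal. For centrally symmetric laws the dimension may be subpolynomial (Remark 2). We do not know whether this is possible for general laws.

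## 2 Preliminaries

This section states the assumptions and the main theorem, and collects the moment bounds that we use. The parameters $\gamma\in(0,1]$, $L\ge1$ and $c\in(0,1/2]$ are fixed, and $\delta=n^{-c}$. The law $\mu$ of $\xi=(x,y)$ and the two dimensions may depend on $n$. "With high probability" means with probability tending to $1$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a matrix, $\|\cdot\|$ is the operator norm.

### 2.1 Regular Embeddings

**Definition 1.** A centered random vector $x$ with covariance $\Sigma\neq0$ is *regular* if

1. $\|\langle x,u\rangle\|_p\le p^L\|\langle x,u\rangle\|_2$ for every vector $u$ and every $p\ge2$;
2. $x^\top\Sigma x\le L^2\|\Sigma\|_F^2$ with probability at least $1-n^{-2}$;
3. $\|\Sigma\|\le\delta\|\Sigma\|_F$.

Item 3 says that the effective dimension $\|\Sigma\|_F^2/\|\Sigma\|^2$ is at least $n^{2c}$. Given item 3, the other two hold, for a suitable $L$ and large $n$, whenever $x$ is sub-Gaussian relative to its covariance [12] or log-concave [1].

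**Theorem 2.1.** *Let $x$ and $y$ each be regular, with an arbitrary joint law satisfying $\mathrm{CKA}\ge\gamma$. There is a randomized algorithm that, given $\gamma,L,c$ and the two shuffled Gram matrices, uses $n^{C(\gamma,L,c)}$ arithmetic operations and has the following guarantees with high probability.*

*(a) It outputs a partial matching with at least $\gamma n/(300L^2)$ true pairs and $o(n)$ false pairs.*

*(b) If also $\Pr[\lambda(x,y)<\gamma]\le n^{-2}$, then a final step outputs exactly the true matching.*

### 2.2 Kernels and Their Moments

From now on we assume that $\|\Sigma_x\|_F,\|\Sigma_y\|_F\le1$, put $\lambda(\xi)=x^\top\Sigma_{xy}y$, and assume that $\mathbb E\lambda\ge\gamma$. In case (b) we also assume $\Pr[\lambda<\gamma]\le n^{-2}$. Remark 1 shows that this normalization costs a factor of $25$ in $\gamma$. In the analysis, the true matching is the identity.

Define $A(\xi,\xi')=\langle x,x'\rangle$ and $B(\xi,\xi')=\langle y,y'\rangle$. Both kernels have $L^2$ norm at most $1$. We also write $A$ and $B$ for the Gram matrices with their diagonals set to zero. Let

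$$
\kappa_{xx}(\xi,\xi')=x^\top\Sigma_xx',\qquad \kappa_{yy}(\xi,\xi')=y^\top\Sigma_yy',\qquad \kappa_{xy}(\xi,\xi')=x^\top\Sigma_{xy}y'.
$$

Let $\mathcal G$ be the set of $\xi$ with $\kappa_{xx}(\xi,\xi),\kappa_{yy}(\xi,\xi)\le L^2$ and, in case (b), $\lambda(\xi)\ge\gamma$. Its indicator is $\chi$, and $\mu(\mathcal G^c)\le3n^{-2}$. Put $\Lambda=2L^2$ and $M=16^LL^2$. For $\xi\in\mathcal G$,

$$
\|A(\xi,\cdot)\|_2^2,\ \|B(\xi,\cdot)\|_2^2\le L^2,\qquad \|A(\xi,\cdot)\|_4^2,\ \|B(\xi,\cdot)\|_4^2\le M. \tag{1}
$$

**Lemma 1 (Moment Bounds).** *Let $p\ge2$. The following hold for independent arguments, and also with $B$ in place of $A$.*

1. *If $F$ is multilinear in $m$ vectors, each distributed as $x$ or $y$, then $\|F\|_p\le p^{Lm}\|F\|_2$.*
2. *$|\mathbb E\,g(\xi)A(\xi,\xi')h(\xi')|\le\delta\|g\|_2\|h\|_2$ for all $g,h$.*
3. *Each of $\kappa_{xx},\kappa_{yy},\kappa_{xy}$ has $L^2$ norm at most $\delta$.*
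4. *If $|h|\le1$ and $m\ge2$, then $F(\xi_1,\dots,\xi_m)=\mathbb E_\xi\big[h(\xi)\prod_{i}A(\xi,\xi_i)\big]$ satisfies $\|F\|_p\le(pm)^{Lm}\delta^{m/2}$.*

Item 4 is the reason for using replicas: each further independent factor shrinks the population mean by about $\sqrt\delta$. The proof is in Appendix A.1.

### 2.3 Verification Scores

A *signed matching* is a matrix $Q\in\{0,\pm1\}^{n\times n}$ with at most one nonzero entry in each row and column. We identify it with its set of nonzero positions, of size $|Q|$. For any matrix $Q$, its *verification score* is

$$
V_Q=\tfrac1n\,AQB .
$$

The next lemma says that no matching, however it was found, gives large scores to many disjoint false pairs.

**Lemma 2 (Verification).** *With high probability, all $\xi_i$ lie in $\mathcal G$, and the following hold uniformly over $i,j$ and signed matchings $P,Q$.*

1. *$V_I(i,j)=\lambda(\xi_i)\mathbf 1[i=j]+o(1)$.*
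2. *$|V_Q(i,j)|\le\min\{\Lambda,\ M\sqrt{2|Q|/n}\}$.*
3. *$\sum_{(i,j)\in P,\ i\ne j}|V_Q(i,j)|=o(n)$.*

By convexity, item 3 and the bound $|V_Q|\le\Lambda$ also hold when $Q$ is diagonal with entries in $[-1,1]$. The proof is in Appendix A.1.

## 3 Unpaired Matching by Replicated Power Iteration

The algorithm tries every guess of a constant number of pairs, called *anchors*. It turns each guess into a score matrix, rounds the scores, and keeps the matching that verifies best.

We first fix the constants. Let

$$
k=\lceil4/c\rceil,\qquad \tau=\frac{\gamma^2}{100L^2},\qquad \eta=\frac{\gamma^2}{2000M^2}.
$$

Let $f(s)$ be proportional to $\int_0^s z^{2k}(\Lambda^2-z^2)^{N}dz$, with $f(\Lambda)=1$. This polynomial is odd and increasing on $[-\Lambda,\Lambda]$. As $N$ grows, the probability density $f'$ on $[0,\Lambda]$ concentrates at $0$. Fix $N$ so that

$$
\int_0^\Lambda(1-f(s))\,ds\le\tau, \tag{2}
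$$

and write $f(s)=\sum_{j=k}^Df_js^j$. The last constant, $K$, is chosen sufficiently large in terms of all the others.

> **Algorithm 1: Unpaired Matching**
>
> **Input:** Gram matrices $A$ and $B$.
>
> 1. For every ordered list of $DK$ anchor pairs that forms a partial matching:
>    - Compute a score matrix $S$ by Algorithm 2.
>    - Let $Q$ be a maximal matching among the pairs with $|S_{ij}|\ge\gamma/10$, with the signs of $S$.
>    - Let $P$ be a maximum matching among the pairs with $|V_Q(i,j)|\ge\gamma/2$, with positive signs.
> 2. Output the largest such $P$, denoted $\widehat P$.
> 3. For exact recovery, output $\{(i,j):V_{\widehat P}(i,j)\ge\gamma/2\}$.

The analysis needs only one guess to yield useful scores, in the following sense.

**Condition 3.1 (Separation Condition).** There are a set $U$ of at least $(1-4\eta)n$ indices and a diagonal matrix $u$ with entries in $[-1,1]$ such that

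1. $|S_{ij}|<\gamma/10$ for all distinct $i,j\in U$;
2. $|S_{ii}-V_u(i,i)|\le\gamma/20$ for all $i\in U$;
3. $\sum_{i\in U}|S_{ii}|\ge0.85\gamma n$, and in case (b), $S_{ii}\ge\gamma/2$ for all $i\in U$.

**Theorem 3.1.** *Suppose that the conclusions of Lemma 2 hold and that some guess satisfies Condition 3.1. Then $\widehat P$ has at least $\gamma n/(10L^2)$ pairs, of which $o(n)$ are false. In case (b), step 3 outputs the true matching.*

The good guess makes $\widehat P$ large, and Lemma 2 makes it nearly correct even if it came from a different guess. The proof is in Appendix A.2. We now construct scores that satisfy the condition.

### 3.1 Replication Procedure

Let $T=1+\lceil2\log_2\log\log n\rceil$ and $\beta_t=\eta2^{-t}/D$. The symbol $\circ$ denotes the entrywise product.

> **Algorithm 2: Replicated Power Iteration**
>
> **Input:** $A$, $B$, and anchor pairs divided into $D$ groups of size $K$.
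>
> 1. Independently give each non-anchor row of $A$ the label $(t,j)\in[T]\times[D]$ with probability $\beta_t$, and no label with the remaining probability. Let $I_t^j$ be the set of rows with label $(t,j)$. Independently form sets $J_t^j$ for $B$.
> 2. For $j\in[D]$, let $S_0^j=\frac1K\sum_{(a,b)\text{ in group }j}A[:,a]\,B[b,:]$.
> 3. For $t=1,\dots,T$:
>    - $W_{t-1}=\sum_{j=k}^Df_j\;S_{t-1}^1\circ\cdots\circ S_{t-1}^j$.
>    - For $j\in[D]$, $\;S_t^j=\frac1{\beta_t^2n}\,A[:,I_t^j]\;W_{t-1}[I_t^j,J_t^j]\;B[J_t^j,:]$.
> 4. Return $S=S_T^1$.

Consider a *correct guess*, meaning a fixed set of $DK$ indices, each paired with itself. The scores are then inner products of feature vectors, which appear only in the analysis. Let $g_0^j(\xi)=K^{-1/2}(A(\xi,\xi_a))_{a\text{ in group }j}$, and define

$$
\varphi_t=\bigoplus_{j=k}^D|f_j|^{1/2}\,g_t^1\otimes\cdots\otimes g_t^j,\qquad
g_t^j(\xi)=\frac1{\beta_t\sqrt n}\sum_{i\in I_t^j}\chi(\xi_i)A(\xi,\xi_i)\,\varphi_{t-1}(\xi_i). \tag{3}
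$$

Define $\psi_t$ and $h_t^j$ in the same way from $B$ and $J_t^j$, with coefficients $\operatorname{sign}(f_j)|f_j|^{1/2}$. Put

$$
\widetilde S(\xi,\xi')=\langle g_T^1(\xi),h_T^1(\xi')\rangle .
$$

This function is bilinear in $x$ and $y'$. Call an index *fresh* if it is not an anchor and has no label on either side. When all sample points lie in $\mathcal G$, we have $S_{ij}=\widetilde S(\xi_i,\xi_j)$ for fresh $i$ and $j$.

We compare the features with the covariances they would have if every round were independent, centered and Gaussian. Start from $\Delta_0^{xx}=\varphi_0\varphi_0^\top$, $\Delta_0^{yy}=\psi_0\psi_0^\top$ and $\Delta_0^{xy}=\varphi_0\psi_0^\top$. For $t\ge1$, set

$$
\begin{aligned}
\Gamma_t^{xx}(\xi)&=\beta_t^{-1}\,\mathbb E_{\xi'}\big[\chi(\xi')A(\xi,\xi')^2\Delta_{t-1}^{xx}(\xi')\big], &
\Delta_t^{xx}&=\bigoplus_j|f_j|\,(\Gamma_t^{xx})^{\otimes j},\\
\Gamma_t^{xy}(\xi)&=\mathbb E_{\xi'}\big[\chi(\xi')A(\xi,\xi')B(\xi,\xi')\Delta_{t-1}^{xy}(\xi')\big], &
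\Delta_t^{xy}&=\bigoplus_jf_j\sum_{\sigma\in\mathfrak S_j}(\Gamma_t^{xy})^{\otimes j}\,\Pi_\sigma .
\end{aligned}\tag{4}
$$

Here $\Pi_\sigma$ permutes the tensor factors. The $yy$ matrices are defined like the $xx$ ones, with $B$ in place of $A$. All these matrices depend on the sample only through the anchors.

Call a quantity *tame* if its absolute value is at most $\exp((\log\log n)^{O(1)})$. Products of boundedly many tame quantities are tame, and $\delta$ times a tame quantity is $o(1)$.

**Lemma 3 (Moment Comparison).** *Fix a correct guess, and let $\xi,\xi'$ be new independent draws from $\mu$. Let $H$ be any function of $\xi,\xi'$ and the anchors with $|H|\le1$. Write $\Gamma=\Gamma_T$. Up to errors of $\delta$ times a tame quantity,*

$$
\begin{aligned}
\mathbb E\,H\widetilde S(\xi,\xi)&\approx\mathbb E\,H\operatorname{tr}\Gamma^{xy}(\xi),\\
\mathbb E\,H\widetilde S(\xi,\xi)^2&\approx\mathbb E\,H\Big[\big(\operatorname{tr}\Gamma^{xy}(\xi)\big)^2+\langle\Gamma^{xx}(\xi),\Gamma^{yy}(\xi)\rangle+\operatorname{tr}\big(\Gamma^{xy}(\xi)^2\big)\Big],\\
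\mathbb E\,H\widetilde S(\xi,\xi')^2&\approx\mathbb E\,H\,\langle\Gamma^{xx}(\xi),\Gamma^{yy}(\xi')\rangle .
\end{aligned}
$$

The trace of $\Gamma^{xy}$ is therefore the signal, and the Frobenius norms control the noise. Section 4 shows that the signal stays of order $\gamma$ while the noise vanishes. Together these facts give the condition.

**Lemma 4 (Replication).** *With high probability, some correct guess satisfies Condition 3.1.*

Both lemmas are proved in Appendix A.2. Algorithm 1 uses $n^{2DK+3+o(1)}$ operations. Theorem 2.1 follows from Lemmas 2 and 4, Theorem 3.1 and the next remark.

**Remark 1 (Unknown scale).** By Lemma 1(1) and Chebyshev's inequality, the root mean square of the off-diagonal entries of $A$ is $(1+o(1))\|\Sigma_x\|_F$ with high probability. Divide $A$ by the least power of two that is at least twice this estimate, and treat $B$ likewise. With high probability the divisor is one of at most three deterministic numbers in $[\|\Sigma_x\|_F,5\|\Sigma_x\|_F]$. Each of the at most nine pairs of divisors gives the normalization of Section 2.2, with $\gamma/25$ in place of $\gamma$. A union bound covers them all.

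**Remark 2 (Symmetric laws).** If $(x,y)$ and $(-x,-y)$ have the same law, then Theorem 2.1(b) holds already for $\delta=\exp(-(\log n)^c)$. The changes to the proof are listed at the end of Appendix A.3.

## 4 Characterizing the Limiting Iteration

We now study recursion (4). In this section and its proof, functions of one point are restricted to $\mathcal G$. Define

$$
\nu_t=\sup_{\xi\in\mathcal G}\max\big\{\|\Gamma_t^{xx}(\xi)\|_F,\|\Gamma_t^{yy}(\xi)\|_F,\|\Gamma_t^{xy}(\xi)\|_F\big\},\qquad s_t=\operatorname{tr}\Gamma_t^{xy},
$$

and let $s_0=\lambda$. Let $\mathcal T$ be the symmetric operator

$$
(\mathcal Tw)(\xi)=\mathbb E_{\xi'}\big[\chi(\xi')A(\xi,\xi')B(\xi,\xi')\,w(\xi')\big],
$$

and put $\zeta=\exp(-(\log\log n)^2)$.

**Theorem 4.1.** *Let $K$ be a sufficiently large constant and let $n$ be large. For a correct guess there is an event $\mathcal A$ of probability at least $1/2$, determined by the anchors, on which:*

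1. *$\nu_T\le\zeta$, $\;|s_t|\le\Lambda$ for all $t\le T$, and $|s_T-\mathcal Tf(s_{T-1})|\le\gamma/100$;*
2. *$\int_{\mathcal G}|s_T|\,d\mu\ge0.9\gamma$;*
3. *in case (b), $s_T\ge0.9\gamma$ on $\mathcal G$.*

The noise is roughly squared in each round, while the signal approximately follows $s_{t+1}=\mathcal Tf(s_t)$. This iteration need not converge, and the set where the signal is large can move from round to round. Because $\mathcal T$ is symmetric and $f$ is increasing, however, the iteration has a nondecreasing energy. The energy starts near the CKA and bounds the total signal from below. The proof is in Appendix A.3.

## Appendix A: Omitted Proofs

We use the Marcinkiewicz–Zygmund inequality in the following form. For $p\ge2$, the average of $m$ i.i.d. copies of $Z$ is within $C_pm^{-1/2}\|Z\|_p$ of $\mathbb EZ$ in $L^p$.

### A.1 Omitted Proofs in Section 2

**Proof of Lemma 1.** For item 1, apply Definition 1(1) to the first argument with the others fixed. Since $p\ge2$, Minkowski's inequality lets us move the resulting $L^2$ norm outside the $L^p$ norm over the other arguments. Then use induction.

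For item 2, the expectation equals $\langle\mathbb E[gx],\mathbb E[hx]\rangle$, and $|\mathbb E[gx]|\le\|\Sigma_x\|^{1/2}\|g\|_2$.

For item 3, each $\kappa$ is the kernel of a product of two of the integral operators $A$ and $B$. One factor has operator norm at most $\delta$, and the other has Hilbert–Schmidt norm at most $1$.

For item 4, items 1 and 3 give

$$
\|F\|_2^2=\mathbb E\big[h(\xi)h(\xi')\kappa_{xx}(\xi,\xi')^m\big]\le(m^{2L}\delta)^m .
$$

Since $F$ is multilinear in $x_1,\dots,x_m$, item 1 completes the proof. ∎

**Proof of Lemma 2.** All sample points lie in $\mathcal G$ with probability at least $1-3/n$. Lemma 1(1,3), Markov's inequality with $p=\log n$, and a union bound show that with high probability

$$
|\kappa(\xi_i,\xi_j)|\le\sqrt\delta\quad\text{for all }i\ne j\text{ and all three kernels }\kappa. \tag{5}
$$

Given $\xi_i$ and $\xi_j$, consider the averages over $a\notin\{i,j\}$ of $A_{ia}B_{aj}$, and the averages over $a\neq i$ of $A_{ia}^2$, $A_{ia}^4$, $B_{ia}^2$ and $B_{ia}^4$. The terms are conditionally i.i.d., and their unconditional twelfth moments are bounded by a constant. Each average is therefore within $n^{-1/4}$ of its conditional mean with probability $1-O(n^{-3})$.

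The first conditional mean is $\kappa_{xy}(\xi_i,\xi_j)$, so (5) gives item 1. By (1), we also get $\sum_aA_{ia}^2\le\Lambda n$ and $\sum_aA_{ia}^4\le2M^2n$, and the same bounds for $B$. Item 2 follows by Hölder's inequality.

For item 3, fix $\varepsilon>0$ and let $m=\lceil n/\log n\rceil$. A *batch* is a set of $m$ pairs $(i,j)$ whose $2m$ indices are all distinct. We claim that, with high probability, there is no signed matching $Q$ and no batch on all of whose pairs $|V_Q|\ge\varepsilon$.

Suppose that there is. Delete from $Q$ the at most $4m$ entries that use an index of the batch, and call the result $Q'$. By item 2, $|V_{Q'}|\ge\varepsilon/2$ on the batch. There $V_{Q'}$ is given by the bilinear form $\frac1n\sum_{a,b}Q'_{ab}\langle x,x_a\rangle\langle y_b,y'\rangle$. By (5), the squared $L^2(\mu\otimes\mu)$ norm of this form is

$$
\frac1{n^2}\sum Q'_{ab}Q'_{a'b'}\,\kappa_{xx}(\xi_a,\xi_{a'})\,\kappa_{yy}(\xi_b,\xi_{b'})\le\frac{L^4}n+\delta\le2\delta .
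$$

Now fix a batch and a signed matching $Q'$ that avoids its indices, and condition on all points outside the batch. These points determine the form. If its squared norm is at most $2\delta$, then Lemma 1(1) with $p=\log^3n$ shows that each pair of the batch reaches $\varepsilon/2$ with probability at most $(2p^{2L}\sqrt{2\delta}/\varepsilon)^p\le e^{-p}$. The pairs are independent, so they all do with probability at most $e^{-n\log^2n}$. There are $e^{O(n\log n)}$ choices of the batch and $Q'$, which proves the claim.

A false pair in a matching $P$ shares an index with at most two other pairs of $P$. Any $3m$ false pairs of $P$ thus contain a batch. The sum in item 3 is therefore at most $\varepsilon n+3m\Lambda$, and $\varepsilon$ was arbitrary. ∎

### A.2 Omitted Proofs in Section 3

**Proof of Theorem 3.1.** By Lemma 2(3), every matching $P$ computed in step 1 has $o(n)$ false pairs. To bound the size of $\widehat P$, consider a guess that satisfies Condition 3.1, and its matching $Q$.

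Call $i\in U$ *blocked* if $Q$ matches row $i$ or column $i$ to an index outside $U$. At most $8\eta n$ indices are blocked. For unblocked $i\in U$, Condition 3.1(1) and the maximality of $Q$ give $Q_{ii}=\operatorname{sign}(S_{ii})$ if $|S_{ii}|\ge\gamma/10$, and $Q_{ii}=0$ otherwise. In both cases,

$$
Q_{ii}V_u(i,i)\ge|S_{ii}|-\gamma/10 .
$$

Each of the other indices, of which there are at most $12\eta n$, has $Q_{ii}V_u(i,i)\ge-\Lambda$. Each blocked index has $|S_{ii}|\le2\Lambda$. Hence

$$
\sum_iQ_{ii}V_u(i,i)\ge(0.85\gamma-0.1\gamma-28\Lambda\eta)n\ge0.74\gamma n .
$$

Exchanging the order of summation and applying Lemma 2(3) gives

$$
\sum_iu_{ii}V_Q(i,i)=\sum_{a,b}Q_{ab}V_u(a,b)\ge0.74\gamma n-o(n)\ge0.7\gamma n .
$$

Since $|V_Q|\le\Lambda$, at least $0.2\gamma n/\Lambda=\gamma n/(10L^2)$ indices have $|V_Q(i,i)|\ge\gamma/2$. So $\widehat P$ has at least this many pairs.

In case (b), $Q_{ii}=1$ for all but $12\eta n$ indices. Apply Lemma 2(2) to the parts of $Q$ and $I$ that differ. This gives $|V_Q-V_I|\le2M\sqrt{24\eta}\le\gamma/4$ entrywise. By Lemma 2(1), $V_Q(i,i)\ge\gamma/2$ for every $i$, so $|\widehat P|=n$. Thus $\widehat P$ and $I$ differ in $o(n)$ entries, and Lemma 2(1,2) gives

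$$
V_{\widehat P}(i,j)=\lambda(\xi_i)\mathbf 1[i=j]+o(1)
$$

uniformly. Step 3 therefore returns the identity. ∎

**Proof of Lemma 3.** We expand the features into trees and identify the terms that survive.

*Trees.* By (3), a coordinate $\alpha$ of $g_T^1$ is indexed by an ordered tree. The top vertex has label $(T,1)$ and is joined to the evaluation point. A vertex $v$ at level $t=t(v)$ has $j(v)\in[k,D]$ children. If $t\ge2$, its $i$-th child has label $(t-1,i)$. If $t=1$, its $i$-th child is an anchor from group $i$. Call the labelled vertices *inner*, and let $|\alpha|$ be their number. Then

$$
g_\alpha(\xi)=c_\alpha\,n^{-|\alpha|/2}\sum_\iota\ \prod_{v\text{ inner}}\chi(\xi_{\iota(v)})\,\mathbf 1[\text{row }\iota(v)\text{ of }A\text{ has the label of }v]\ \prod_{\text{edges}}A .
$$

Here $\iota$ ranges over all maps from the inner vertices to non-anchor indices, each factor $A$ is evaluated at the ends of its edge, and $c_\alpha=\prod_v|f_{j(v)}|^{1/2}/\beta_{t(v)}$. The coordinate $h_\alpha$ has the same form on the $B$ side, with the signs of the $f_j$ included.

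A tree has at most $2D^T=(\log\log n)^{O(1)}$ edges. The number of trees and the coefficients $c_\alpha$ are therefore tame. Since $\widetilde S=\sum_\alpha g_\alpha h_\alpha$, it suffices to evaluate the expectation of $H$ times a product of two or four tree sums.

*Partitions.* Let such a product have $m$ inner vertices and $\ell$ edges. Group its terms according to which inner vertices receive the same index. There are at most $m^m$ such partitions, a tame number. Apart from the coefficients, a partition with $b$ classes contributes

$$
n^{-m/2}\,(n-DK)_b\cdot\mathrm{val},
$$

where $(\cdot)_b$ is the falling factorial. The value $\mathrm{val}$ is an expectation in which each class carries an independent point with its two independent labels.

The value is zero if a class contains two vertices from the same side with different labels, so we discard these partitions. In those that remain, a vertex and its neighbors in its own tree all carry distinct independent points. By Hölder's inequality and $\|A\|_p,\|B\|_p\le p^{2L}$, any product of at most $\ell$ edge factors has a tame $L^2$ norm. In particular, $\mathrm{val}$ is tame. Three kinds of partition contribute only to the error.

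(i) *There are $r\ge1$ singleton classes.* Then $b\le(m+r)/2$, so the prefactor is at most $n^{r/2}$. Two singletons are adjacent only if they are parent and child. By choosing the even levels or the odd levels, we find at least $r/2$ pairwise nonadjacent singletons.

Integrate these singletons out. Each has between $k$ and $D+1$ edges, all from one side and all leading to distinct independent points, and $H$ does not depend on it. By Lemma 1(4), it leaves a factor of $L^\ell$ norm at most $(\ell(D+1))^{L(D+1)}\delta^{k/2}$. Hölder's inequality bounds $|\mathrm{val}|$ by a tame multiple of $\delta^{kr/4}\le n^{-r}$. The contribution is at most a tame multiple of $n^{-1/2}\le\delta$.

(ii) *There are no singletons, and some class has at least three vertices.* Then the prefactor is at most $n^{-1/2}$.

(iii) *The partition is a pairing, and some edge not touching an anchor is parallel to no other edge.* At least one end of this edge is an inner class, so $H$ depends on at most one of its ends. Condition on everything except the two ends. The remaining factors split into a function of one end times a function of the other. Lemma 1(2) and Jensen's inequality bound $|\mathrm{val}|$ by $\delta$ times the $L^2$ norm of the product of the remaining factors, which is tame.

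*The surviving pairings.* We are left with pairings in which every edge not touching an anchor has a parallel edge. Only top vertices are joined to evaluation points. Each top vertex is therefore paired with the top vertex of another tree that has the same evaluation point.

Suppose inductively that $v$ and $v'$ are paired vertices at a level $t\ge2$, and that their parents are paired or are the same evaluation point. The edge from $v$ to a child must be parallel to another edge at $v$ or $v'$. This cannot be another edge at $v$, because the neighbors of $v$ carry distinct points. It cannot be the edge from $v'$ to its parent, which carries the same point as the parent of $v$. So the child is paired with a child of $v'$. By symmetry, the children of $v$ and $v'$ are paired bijectively.

If the two trees are on the same side, the labels force this bijection to preserve order. If they are on opposite sides, every bijection is allowed. At level $1$ the anchor children are unconstrained. Conversely, every pairing built in this way has the required parallel edges.

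A class at level $t$ carries the normalization $\beta_t^{-2}$. Its label constraints hold with probability $\beta_t$ if its vertices are on the same side, and $\beta_t^2$ otherwise. Integrating the classes from level $1$ upward, with the anchors and evaluation points fixed, now gives exactly recursion (4). Each pair of trees $\alpha,\alpha'$ thus contributes the $(\alpha,\alpha')$ entry of $\Gamma^{xx}$, $\Gamma^{yy}$ or $\Gamma^{xy}$. The prefactor is $1-O(m^2/n)$, and replacing it by $1$ adds an admissible error.

The main term of $g_\alpha(\xi)h_\alpha(\xi)$ is therefore $\Gamma^{xy}_{\alpha\alpha}$. When all four factors are evaluated at $\xi$, the main term of $g_\alpha h_\alpha g_{\alpha'}h_{\alpha'}$ is

$$
\Gamma^{xy}_{\alpha\alpha}\Gamma^{xy}_{\alpha'\alpha'}+\Gamma^{xx}_{\alpha\alpha'}\Gamma^{yy}_{\alpha\alpha'}+\Gamma^{xy}_{\alpha\alpha'}\Gamma^{xy}_{\alpha'\alpha}.
$$

When the $h$ factors are evaluated at $\xi'$, only $\Gamma^{xx}_{\alpha\alpha'}(\xi)\Gamma^{yy}_{\alpha\alpha'}(\xi')$ remains. Summing over $\alpha$ and $\alpha'$ proves the lemma. ∎

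**Proof of Lemma 4.** Fix a correct guess, and let $\mathcal A$ be the event of Theorem 4.1. Apply Lemma 3 with $H=\mathbf 1_{\mathcal A}\chi(\xi)$, with $H=\mathbf 1_{\mathcal A}\chi(\xi)s_T(\xi)/\Lambda$, and with $H=\mathbf 1_{\mathcal A}\chi(\xi)\chi(\xi')$. Since $1/\zeta$ is tame, for large $n$ we obtain

$$
\mathbb E\,\mathbf 1_{\mathcal A}\chi(\xi)\big(\widetilde S(\xi,\xi)-s_T(\xi)\big)^2\le3\zeta^2,\qquad
\mathbb E\,\mathbf 1_{\mathcal A}\chi(\xi)\chi(\xi')\widetilde S(\xi,\xi')^2\le3\zeta^2 .
$$

We now work on $\mathcal A$ and discard events of probability $o(1)$. Condition on the anchors, the labels and the points that have a label on either side. This fixes $\widetilde S$, and the fresh points remain i.i.d. with law $\mu$. There are at least $(1-3\eta)n$ fresh points. By Markov's inequality, the conditional versions of both expectations above are at most $\zeta$.

The Cauchy–Schwarz inequality and Lemma 1(1) give, in $L^2(\mu\otimes\mu)$,

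$$
\|\widetilde S\|_2^2\le\zeta+\|\widetilde S\|_4^2\sqrt{2\mu(\mathcal G^c)}\le\zeta+o(1)\|\widetilde S\|_2^2 ,
$$

so $\|\widetilde S\|_2^2\le2\zeta$. For distinct fresh $i,j$ and $p=\log n$,

$$
\Pr\big[|\widetilde S(\xi_i,\xi_j)|\ge\gamma/10\big]\le\big(10p^{2L}\sqrt{2\zeta}/\gamma\big)^p\le n^{-3}.
$$

This proves Condition 3.1(1) for any set of fresh indices. Markov's inequality also gives $|S_{ii}-s_T(\xi_i)|\le\gamma/100$ for all but $o(n)$ fresh $i$.

Let $u_{ii}=\chi(\xi_i)f(s_{T-1}(\xi_i))$ for non-anchors, and $u_{ii}=0$ for anchors. The function $s_{T-1}$ depends only on the anchors. Conditionally on them, for each non-anchor $i$,

$$
\mathbb E\,\chi(\xi_i)\big|V_u(i,i)-\mathcal Tf(s_{T-1})(\xi_i)\big|=O(n^{-1/2}).
$$

By Theorem 4.1(1), $|V_u(i,i)-s_T(\xi_i)|\le\gamma/50$ for all but $o(n)$ indices.

Let $U$ consist of the fresh indices outside these two exceptional sets. Then $|U|\ge(1-4\eta)n$, and Condition 3.1(2) holds. By Theorem 4.1(2) and the law of large numbers,

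$$
\sum_{i\in U}|S_{ii}|\ge\big(0.9\gamma-4\eta\Lambda-0.01\gamma-o(1)\big)n\ge0.85\gamma n .
$$

In case (b), Theorem 4.1(3) gives $S_{ii}\ge\gamma/2$ on $U$.

Thus, for each correct guess, the probability that $\mathcal A$ holds and Condition 3.1 fails is $o(1)$. For any fixed number $R$ of disjoint correct guesses, the events $\mathcal A$ are independent. All $R$ guesses therefore fail with probability at most $2^{-R}+o(1)$. Since $R$ is arbitrary, the lemma follows. ∎

### A.3 Omitted Proofs in Section 4

**Proof of Theorem 4.1.** The constants $C$ and $C_1$ below do not depend on $K$ or $n$.

*The first round.* Given $\xi$ and $\xi'$, the quantity $\langle g_0^j(\xi),g_0^j(\xi')\rangle$ is an average of $K$ i.i.d. terms with mean $\kappa_{xx}(\xi,\xi')$. The same holds for $h_0^j$ with $\kappa_{yy}$. Likewise, $\langle g_0^j(\xi),h_0^j(\xi)\rangle$ is such an average with mean $\lambda(\xi)$. For large $n$ we have $\delta\le K^{-1/2}$. The Marcinkiewicz–Zygmund inequality, Lemma 1 and Hölder's inequality then show that

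$$
Z=\big\|\langle\varphi_0(\xi),\varphi_0(\xi')\rangle\big\|_4+\big\|\langle\psi_0(\xi),\psi_0(\xi')\rangle\big\|_4+\big\|\langle\varphi_0(\xi),\psi_0(\xi)\rangle-f(\lambda(\xi))\big\|_2
$$

satisfies $\mathbb EZ\le CK^{-1/2}$. Here the norms are over $\xi,\xi'$, and the expectation is over the anchors. Let $\mathcal A=\{Z\le2CK^{-1/2}\}$, which has probability at least $1/2$.

For $\xi\in\mathcal G$, the Cauchy–Schwarz inequality and (1) give

$$
\|\Gamma_1^{xx}(\xi)\|_F^2\le\beta_1^{-2}\,\mathbb E_{\xi',\xi''}\big[A(\xi,\xi')^2A(\xi,\xi'')^2\langle\varphi_0(\xi'),\varphi_0(\xi'')\rangle^2\big]\le\beta_1^{-2}M^2Z^2 .
$$

The same computation applies to $\Gamma_1^{yy}$ and $\Gamma_1^{xy}$. Hence $\nu_1=O(K^{-1/2})$ on $\mathcal A$.

*The noise.* If $\nu_t\le1$, then (1) and (4) give

$$
\nu_{t+1}\le\frac{L^2}{\beta_{t+1}}\sum_{j=k}^Dj!\,|f_j|\,\nu_t^j\le C_12^t\nu_t^2
$$

for some $C_1\ge1$. The numbers $\theta_t=C_12^{t+1}\nu_t$ then satisfy $\theta_{t+1}\le\theta_t^2$. For large $K$ we have $\theta_1\le1/e$. Consequently $\nu_t\le\theta_1^{2^{t-1}}$ for all $t$, and $\nu_T\le\zeta$.

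*The signal recursion.* Let $w_t=\operatorname{tr}\Delta_t^{xy}$, so that $s_{t+1}=\mathcal Tw_t$. Let $v_t=f(s_t)$ for $t\ge0$, and let $v_{-1}=v_{-2}=1$. Define $e_t$, for $t\ge-1$, by

$$
s_{t+1}=\mathcal Tv_t+e_t .
$$

By (1), $\|\mathcal Tw\|_\infty\le\min\{L^2\|w\|_\infty,M\|w\|_2\}$. Also $|s_0|\le L^2$, $\|e_{-1}\|_\infty\le M\mu(\mathcal G^c)^{1/2}=o(1)$, and $\|e_0\|_\infty\le MZ$.

For $t\ge1$, the trace of $(\Gamma_t^{xy})^{\otimes j}\Pi_\sigma$ is a product over the cycles of $\sigma$. A fixed point contributes $s_t$. A cycle of length $m\ge2$ contributes $\operatorname{tr}((\Gamma_t^{xy})^m)$, which is at most $\nu_t^m$ in absolute value. If $|s_t|\le\Lambda$, it follows that $|w_t-f(s_t)|\le C\nu_t^2$, and so $\|e_t\|_\infty\le CL^2\nu_t^2$. In turn, for large $K$, this gives $|s_{t+1}|\le L^2+\|e_t\|_\infty\le\Lambda$. By induction, for large $K$,

$$
|s_t|\le\Lambda\ \text{ for all }t,\qquad\sum_{t\ge-1}\|e_t\|_\infty\le\gamma/100 .
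$$

This proves item 1.

*The energy.* Let $\Phi(s)=\int_0^sf$, which is even and convex on $[-\Lambda,\Lambda]$. For $|v|\le1$, let $\Phi^*(v)=\max_{|s|\le\Lambda}(vs-\Phi(s))$. By (2), $0\le\Phi^*\le\tau$. For $|s|\le\Lambda$, the function $v\mapsto vs-\Phi^*(v)$ is maximized at $v=f(s)$. Define the symmetric functional

$$
\Psi(v,v')=\int v\,\mathcal Tv'-\int\Phi^*(v)-\int\Phi^*(v'),
$$

with all integrals over $\mathcal G$ against $\mu$. Since $v_{t+1}=f(s_{t+1})$, for $t\ge-1$ we have

$$
\int v_{t+1}s_{t+1}-\int\Phi^*(v_{t+1})\ \ge\ \int v_{t-1}s_{t+1}-\int\Phi^*(v_{t-1}).
$$

Substituting $s_{t+1}=\mathcal Tv_t+e_t$ and using the symmetry of $\Psi$ gives

$$
\Psi(v_{t+1},v_t)\ge\Psi(v_t,v_{t-1})-2\|e_t\|_\infty .
$$

Initially $\Psi(1,1)\ge\mathbb E\lambda-2\tau-o(1)\ge0.98\gamma-o(1)$. Therefore

$$
\int|s_T|\ge\int v_Ts_T\ge\Psi(v_T,v_{T-1})-\gamma/100\ge0.95\gamma-o(1),
$$

which proves item 2.

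*Case (b).* Here $s_0\ge\gamma$ on $\mathcal G$. Suppose that $s_t\ge0.9\gamma$. By (2) and the monotonicity of $f$, we have $0\le1-v_t\le\tau/(0.9\gamma)$. Hence

$$
s_{t+1}=s_0+\mathcal T(v_t-1)+e_t-e_{-1}\ge\gamma-\frac{\gamma}{90}-\frac{\gamma}{100}\ge0.9\gamma . \tag{6}
$$

Item 3 follows by induction. ∎

**Proof of Remark 2.** Run the algorithm with $f^2$ in place of $f$, and let $D$ be the degree of $f^2$. Every inner vertex then has an even number of children, and hence odd degree. Since $\mu$ is symmetric and $\chi$ is even, integrating out a singleton gives exactly zero. This replaces step (i) in the proof of Lemma 3, which is the only place where $\delta$ had to be polynomially small. Elsewhere we used only that $\delta\ge n^{-1/2}$ and that $\delta$ times any tame quantity is $o(1)$.

The proof of Theorem 4.1(1) is unchanged. Since $1-f^2\le2(1-f)$, inequality (6) holds with $\gamma/45$ in place of $\gamma/90$. It gives $s_T\ge0.96\gamma$ on $\mathcal G$, which implies items 2 and 3 without the energy argument. The remaining proofs are unchanged. ∎
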